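\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\ML}{ML(\mathcal{L}_1)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mlp}{mlp}
\DeclareMathOperator{\relu}{ReLU}

\title{Reaching the Limit of Message Passing by Repeated Squaring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The message passing network GNNML1 of Balcilar et al.\ computes every sentence of the matrix language $\ML$ and separates exactly the same graphs as the first order Weisfeiler-Lehman test (1-WL). The original proof depends on Geerts' characterization of that language. In this paper, we give a short proof that depends on no earlier expressivity result. The main observation is that entrywise squaring, repeated often enough, can serve as the hash function of the test. The argument recovers Geerts' characterization, and it shows that one channel with weights in $\{0,1\}$ already reaches 1-WL. We also derive the accompanying claim that the spectral model GNNML3 is strictly stronger than 1-WL, for every bandwidth and every receptive field radius.
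\end{abstract}

\section{Introduction}

Message Passing Neural Networks (MPNNs) update the state of each node from the states of its neighbors. The 1-WL test does the same with colors, and it bounds what standard MPNNs can distinguish \citep{xu,morris}. This upper bound is an immediate induction. The work lies in showing that a given architecture attains it, because the test sees a multiset where the network sees only a sum.

\citet{balcilar} approached the question through the matrix language MATLANG \citep{brijder}. Their central expressivity theorem (their Theorem~6) says that the model GNNML1 produces all sentences of the fragment $\ML$ and therefore has exactly the power of 1-WL. Their second model, GNNML3, adds masked spectral supports in order to exceed 1-WL. The passage from sentences to 1-WL is taken from \citet[Theorem~7.1]{geerts}, whose proof goes through equitable partitions and doubly stochastic matrices. That result is closely related to the description of 1-WL by homomorphism counts from trees \citep{dvorak,dell,grs}. The usual algebraic route to such results builds the indicator vectors of the color classes by polynomial interpolation.

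Other proofs simulate the test directly. \citet{xu}, extending an encoding of \citet{zaheer}, send colors to distinct powers of a large base, and appeal to universal approximation to implement this map. \citet{morris} keep the features of distinct colors linearly independent, using a width that grows with the graph. \citet{maron} encode multisets by lists of power sums. The closest argument to ours, and the simplest we know for scalar features, is the proof by \citet{bravo} of a theorem of \citet{amir}. It keeps the features linearly independent over $\mathbb{Q}$. To do so, it excludes countably many bad weights using the zeros of analytic functions, passes to Taylor coefficients, and ends by noting that the largest of several high powers dominates. \citet{kojelis} obtain integer weights under Schanuel's conjecture. These last results hold for all graph sizes at once, but they need analytic non-polynomial activations and do not cover GNNML1 with the identity or ReLU.

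In this paper, we observe that the dominance of high powers is enough by itself. After sufficiently many squarings, distinct features are so far apart that a sum reveals its terms. Squaring is one layer of GNNML1, so no encoder has to be constructed or approximated. The simulation needs no interpolation, linear independence or generic weights. The positional encoding and the induction on rounds come from the works above, and alternating a hash with multiplication by the adjacency matrix appears in \citet{kersting}. Our contribution is to use repeated squaring as the whole hash. This gives one sentence that decides 1-WL equivalence for all graphs of a given order.

Section~2 fixes the notation and Section~3 recalls the test and the language. Section~4 states two results on sentences, and Section~5 applies them to GNNML1 and GNNML3. Complete proofs are in Appendix~A. The proof of the main theorem consists of A.1--A.3.

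\section{Notation for Spatial and Spectral MPNN}

Graphs are finite, nonempty, simple and undirected. As in the theorem we reprove, nodes and edges carry no labels. We write $n$ for the number of nodes, $A$ for the adjacency matrix, $D$ for the degree matrix, $N(v)$ for the set of neighbors of $v$, and $\one$ for an all-ones column. The entrywise product is $\odot$, the entrywise $q$-th power is $x^{\odot q}$, concatenation of channels is $|$, and $\ms{\cdot}$ denotes a multiset. For a symmetric matrix $B=U\diag(\lambda)U^\top$ with $U$ orthogonal, we set $\Phi(B)=U\diag(\Phi(\lambda))U^\top$.

A network starts from $H^{(0)}=\one$ and computes matrices $H^{(1)},\dots,H^{(L)}$ with one row per node. Their columns are called \emph{channels}. The \emph{readout} is the row vector $\one^\top H^{(L)}$, to which a final function, the \emph{head}, may be applied. A network \emph{distinguishes} two graphs if their readouts differ.

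The entrywise activation $\sigma$ is any function with $\sigma(z)=z$ for $z\geq0$. This covers the identity, which is implicit in the proof of \citet{balcilar}, and ReLU, which is their default in experiments.

\section{Weisfeiler-Lehman and the Matrix Language}

\begin{definition}
The 1-WL colors are given by $c_0(v)=1$ and
\[
c_{t+1}(v)=\big(c_t(v),m_t(v)\big),\qquad m_t(v)=\ms{c_t(u):u\in N(v)}.
\]
The \emph{histogram} of a graph at round $t$ is the multiset of the colors $c_t(v)$ of its nodes. The test distinguishes two graphs if their histograms differ at some round. Otherwise the graphs are \emph{1-WL equivalent}.
\end{definition}

\begin{remark}\label{rm:wl}
A color records all earlier colors of its node. This has two standard consequences. First, histograms that differ at one round differ at all later rounds. Second, for nodes $v,w$ of any two graphs,
\[
c_{t+1}(v)=c_{t+1}(w)\iff m_t(v)=m_t(w).
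\]
Indeed, $m_t(v)$ determines the list $m_0(v),\dots,m_t(v)$, and $c_{t+1}(v)$ is this list preceded by the common initial color.
\end{remark}

\begin{definition}
The \emph{expressions} of $\ML$, where $\mathcal{L}_1=\{\cdot,{}^\top,\one,\diag\}$, are built from $A$ and all-ones columns by matrix product, transposition, and turning a column into a diagonal matrix. Each dimension of an expression is one of the symbols $1$ and $n$, and dimensions must match in products. A \emph{sentence} is a $1\times1$ expression.
\end{definition}

\begin{definition}
The \emph{tree vectors} are the $n\times1$ expressions generated from $\one$ by the operations $x\mapsto Ax$ and $(x,y)\mapsto x\odot y=\diag(x)y$.
\end{definition}

We regard expressions as functions of the graph. Tree vectors have nonnegative entries on every graph.

\section{How Powerful is a Single Sentence?}

The first theorem carries the main idea. It says that aggregating and squaring suffice to run the whole test.

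\begin{theorem}\label{th:square}
For every $n$ there are an integer $T$ and powers of two $q_1,\dots,q_T$ with the following property. Define tree vectors by
\begin{equation}\label{eq:iter}
x_0=\one,\qquad x_{t+1}=(Ax_t)^{\odot q_{t+1}}.
\end{equation}
Then two graphs with $n$ nodes are 1-WL equivalent if and only if the sentence $\one^\top x_T$ has the same value on both.
\end{theorem}

In combinatorial terms, $\one^\top x_T$ counts the homomorphisms from a single tree: the rooted tree of height $T$ whose nodes at height $t\geq1$ have $q_t$ children each, all of height $t-1$.

General sentences may also contain row vectors, outer products and scalar subexpressions. The second theorem shows that these contribute only products of sums.

\begin{theorem}\label{th:factor}
For every sentence $e$ of $\ML$ there are tree vectors $y_1,\dots,y_k$, with $k\geq0$, such that $e=(\one^\top y_1)\cdots(\one^\top y_k)$ on all graphs.
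\end{theorem}

This is a form of the known correspondence between matrix operations and operations on labeled graphs \citep[see][]{grs}. It is also close to the grammar reductions of \citet{piquenot}. Our proof avoids a case analysis of matrix shapes by tracking how an expression acts on vectors, in the manner of the reducibility method of \citet{tait}.

\section{MPNN At and Beyond 1-WL}

A layer of GNNML1 has four trainable matrices and computes
\begin{equation}\label{eq:ml1}
H^{(l+1)}=\sigma\Big(H^{(l)}W^{(l,1)}+AH^{(l)}W^{(l,2)}+\big(H^{(l)}W^{(l,3)}\big)\odot\big(H^{(l)}W^{(l,4)}\big)\Big).
\end{equation}
We can now state the main theorem. Parts (a) and (b) give Theorem~6 of \citet{balcilar}, together with the equivalence of \citet{geerts} on which it relied. Part (c) is a strengthening that comes with the proof.

\begin{theorem}\label{th:main}\leavevmode
\begin{enumerate}
\item[(a)] GNNML1 produces every sentence $e$ of $\ML$. That is, there is a network such that, on every graph, $e$ is the product of the coordinates of the readout. On graphs of bounded order, a fully connected ReLU head computes this product exactly.
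\item[(b)] For any two graphs, the following are equivalent: (i) 1-WL distinguishes them; (ii) some sentence of $\ML$ distinguishes them; (iii) some GNNML1 network distinguishes them.
\item[(c)] For every $n$, one GNNML1 network, with a single channel per layer and weights in $\{0,1\}$, distinguishes all pairs of $n$-node graphs that 1-WL distinguishes.
\end{enumerate}
\end{theorem}

\begin{remark}
The original statement leaves the head implicit, but a head is needed. On four nodes with $k\in\{0,1,2\}$ disjoint edges, every readout is affine in $k$, whereas the sentence $(\one^\top A\one)^2$ equals $4k^2$. The bound on the order for ReLU heads is also needed. Such a head is Lipschitz, and on $n$ isolated nodes the readout is linear in $n$, whereas $(\one^\top\one)^2=n^2$.
\end{remark}

GNNML3 replaces $A$ by learned supports. Its basis matrix $B$ is either $A$ or the normalized Laplacian $I-D^{-1/2}AD^{-1/2}$, where we take $D^{-1/2}$ to be zero at isolated nodes. Given a bandwidth $b>0$ and centers $f_1,\dots,f_S$, let $C'$ stack the matrices $\Phi_s(B)$, where $\Phi_s(\lambda)=\exp(-b(\lambda-f_s)^2)$. Let $M$ be the $0/1$ mask of the pairs of nodes at distance at most $r$. A layer computes
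\begin{align}
C^{(s)}&=M\odot\Big[\mlp_4\big(\mlp_1(C')\,\big|\,\mlp_2(C')\odot\mlp_3(C')\big)\Big]_s,\label{eq:sup}\\
H^{(l+1)}&=\sigma\Big(\sum_s C^{(s)}H^{(l)}W^{(l,s)}\ \Big|\ \mlp_5(H^{(l)})\odot\mlp_6(H^{(l)})\Big).\label{eq:ml3}
\end{align}
The trainable maps $\mlp_k$ act on each pair of nodes in Eq.~\eqref{eq:sup} and on each node in Eq.~\eqref{eq:ml3}, and each layer has its own. We take them to be ReLU networks with affine output, affine maps included. The number of centers and their values are design parameters of the network.

Since $\Phi_s$ is entire, applying its Maclaurin series to each eigenvalue gives $\Phi_s(B)=\sum_{i\geq0}\Phi_s^{(i)}(0)B^i/i!$. This is Theorem~7 of \citet{balcilar}. For a lower bound on expressive power we use the opposite direction, and recover the powers of $B$ from the supports. Combined with Theorem~\ref{th:square}, this proves their claim that GNNML3 exceeds 1-WL.

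\begin{theorem}\label{th:ml3}
Fix either basis matrix, any $b>0$ and any $r\geq1$. Every pair of graphs distinguished by 1-WL is distinguished by some GNNML3 network. Moreover, some GNNML3 network distinguishes the hexagon from two disjoint triangles, which are 1-WL equivalent.
\end{theorem}

\section{Conclusion}

The equivalence of GNNML1, $\ML$ and 1-WL follows from the fact that a sum of widely separated numbers determines its terms, together with two short structural inductions. The entrywise product of GNNML1 supplies the separation. Like the original theorem, these results concern exact arithmetic. The depth and the feature values in our construction grow rapidly with $n$, as does the number of supports used for GNNML3, and we make no claim of efficiency. The comparison of GNNML3 with 3-WL models in \citet{balcilar} is experimental and is not addressed here.

\appendix
\section{Proofs of Theorems}

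\subsection{Theorem \ref{th:square}}

\begin{proof}
Call a finite set of nonnegative numbers \emph{spread} if $z>nz'$ for any two of its elements $z>z'$. Repeated squaring makes any finite set of nonnegative numbers spread, and it keeps distinct numbers distinct. Moreover:
\begin{quote}
$(*)$ A sum of at most $n$ positive numbers from a given spread set, with repetitions allowed, determines the multiset of its terms.
\end{quote}
Indeed, take two different such multisets and cancel their common terms. The largest remaining term $z$ occurs on one side only. The other side has at most $n$ terms, each smaller than $z/n$, so its sum is smaller than $z$.

Run Eq.~\eqref{eq:iter} on all the finitely many $n$-node graphs at once. Choose each $q_t$ in turn so that the entries of $x_t$, over all these graphs, form a spread set. The set $\{1\}$ of entries of $x_0$ is already spread. A neighbor is never isolated, so by induction $x_t$ is positive at every non-isolated node.

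We claim that $x_t(v)=x_t(w)\iff c_t(v)=c_t(w)$ for nodes $v,w$ of any two of these graphs. This is clear for $t=0$. If it holds for $t$, then
\begin{align*}
x_{t+1}(v)=x_{t+1}(w)
&\iff \textstyle\sum_{u\in N(v)}x_t(u)=\sum_{u\in N(w)}x_t(u)\\
&\iff m_t(v)=m_t(w) &&\text{by $(*)$ and the claim for $t$}\\
&\iff c_{t+1}(v)=c_{t+1}(w) &&\text{by Remark~\ref{rm:wl}.}
\end{align*}
By $(*)$ again, $\one^\top x_t$ determines the multiset of positive entries of $x_t$, and hence the multiset of all its $n$ entries. So two of the graphs agree on $\one^\top x_t$ exactly when their histograms agree at round $t$. Take $T$ so large that each of the finitely many inequivalent pairs has different histograms at round $T$.
\end{proof}

\subsection{Theorem \ref{th:factor}}

\begin{proof}
Let $E_1$ be the set of finite products of sentences $\one^\top x$ with $x$ a tree vector, including the empty product $1$. Let $E_n$ be the set of vectors $\alpha x$ with $\alpha\in E_1$ and $x$ a tree vector. Both sets are closed under $\odot$. We show by induction that every $i\times j$ expression $e$, where $i,j\in\{1,n\}$, satisfies
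\[
eE_j\subseteq E_i\qquad\text{and}\qquad e^\top E_i\subseteq E_j.
\]
For $A=A^\top$ and for all-ones columns, this holds by the definition of $E_1$ and $E_n$. The property passes directly to products and transposes. If an $i\times1$ expression $e$ has it, then $e=e\cdot1\in E_i$, so the symmetric matrix $\diag(e)$ maps each $y\in E_i$ to $e\odot y\in E_i$. This completes the induction. For a sentence $e$ we obtain $e=e\cdot1\in E_1$.
\end{proof}

\subsection{Theorem \ref{th:main}}

The evaluation by channels in (a) follows \citet{balcilar}. The last implication in (b) is the standard upper bound of \citet{xu} and \citet{morris}.

\begin{proof}
(a) Let $x,y$ be nonnegative input channels of a layer. Any output channel of Eq.~\eqref{eq:ml1} can be made equal to $x$, to $Ax$, or to $x\odot y$. For this, put a standard basis vector in the corresponding column of $W^{(l,1)}$, of $W^{(l,2)}$, or of each of $W^{(l,3)}$ and $W^{(l,4)}$, respectively, and set that column to zero in the other matrices. The result is nonnegative, so $\sigma$ leaves it unchanged.

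A network can thus build the tree vectors $y_1,\dots,y_k$ of Theorem~\ref{th:factor}, performing one operation per layer and copying the earlier channels. Its last layer keeps only $y_1,\dots,y_k$. The product of the coordinates of the readout is then $e$.

On graphs of bounded order, the readout takes finitely many values. Choose a linear form that is injective on them, and follow it by a continuous piecewise linear function taking the required values. This is a ReLU head with one hidden layer.

(b) For (i)$\Rightarrow$(ii), use $\one^\top\one$ if the graphs have different orders, and Theorem~\ref{th:square} otherwise. Part (a) gives (ii)$\Rightarrow$(iii). For (iii)$\Rightarrow$(i), note that Eq.~\eqref{eq:ml1} computes the new row at $v$ from the old row at $v$ and the multiset of old rows at its neighbors. By induction, the row of $H^{(l)}$ at $v$ is a function of $c_l(v)$ that does not depend on the graph. Equal histograms therefore give equal readouts.

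(c) The iteration in Eq.~\eqref{eq:iter} consists of the steps $x\mapsto Ax$ and $x\mapsto x\odot x$. These are the one-channel layers with weights $(0,1,0,0)$ and $(0,0,1,1)$.
\end{proof}

\subsection{Theorem \ref{th:ml3}}

\begin{proof}
Graphs of different orders are distinguished by $\one^\top\one$, so fix $n$. Let $\mu_1,\dots,\mu_S$ be the distinct numbers that occur as eigenvalues of $B$ on $n$-node graphs, and take $f_s=s/S$. (These centers lie in $[0,1]$, hence between the extreme eigenvalues of $B$ on every graph with an edge.) We have
\[
\Phi_s(\mu_j)=\exp(-bf_s^2)\,\exp(-b\mu_j^2)\,z_j^{\,s},\qquad z_j=\exp(2b\mu_j/S).
\]
The $z_j$ are distinct and positive. So the $S\times S$ matrix $(\Phi_s(\mu_j))$ is a Vandermonde matrix with rows and columns scaled by nonzero factors, and it is invertible. For every polynomial $P$ there are thus coefficients $a_s$ with $P(\mu_j)=\sum_sa_s\Phi_s(\mu_j)$ for all $j$. Hence $P(B)=\sum_sa_s\Phi_s(B)$ on all $n$-node graphs. Let $\mlp_1$ form this combination, and let $\mlp_4$ apply a scalar ReLU network $g$ to it. Then Eq.~\eqref{eq:sup} yields the support $M\odot g[P(B)]$, where the brackets mean that $g$ acts entrywise.

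The matrix $A=M\odot A$ is a support of this form. This is immediate if $B=A$. For the Laplacian, the entries of $I-B$ are at least $1/n$ on edges and zero elsewhere, so $A=g[I-B]$ with $g(z)=\relu(nz)-\relu(nz-1)$. The first block of Eq.~\eqref{eq:ml3} can therefore send a nonnegative channel $x$ to $Ax$, and the second block can send it to $x\odot x$. So GNNML3 computes the sentence of Theorem~\ref{th:square} on $n$-node graphs, which proves the first assertion.

The hexagon and the union of two triangles are both $2$-regular with six nodes, so they are 1-WL equivalent. On both graphs $A$ is the same polynomial in $B$, namely $B$ or $2(I-B)$. We may thus use the support $M\odot g[A^2+A]$ with $g(z)=\relu(z-1)$. On the hexagon, $A^2+A$ is $2$ on the diagonal and at most $1$ elsewhere, so this support is $I$. On the triangles, $A^2+A=2(I+A)$, so it is $I+A$. Applying the support to $\one$ gives the readouts $6$ and $18$.
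\end{proof}

\end{document}
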